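# PACT: A Deterministic Truthful Mechanism for Prediction Competitions on Independent Binary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction competition should be truthful, should find a top expert from few tasks, and should not use a lottery. We give a mechanism for binary outcomes with all three properties, called PACT (Proxy-Assisted Coded Tests). It needs neither a ground-truth oracle nor knowledge of the prior. Truthful reporting exactly maximizes the win probability of every expert who regards the tasks as independent and holds forecasts in $(0,1)$. No deterministic mechanism can make the truth the unique optimum. Under PACT, however, every optimal report is within root-mean-square distance $\varepsilon$ of the truth on the expert's assigned tasks.

Suppose tasks are IID and the best of $n$ experts leads by $\varepsilon$ in expected Brier score. Then PACT identifies her from $\tilde O(\log n/\varepsilon^2)$ tasks, which is nearly optimal even without incentive constraints. With no lead assumed, it selects an $\varepsilon$-optimal expert with probability $1-\delta$ from $\tilde O(\log^3 n/(\varepsilon\delta)^2)$ tasks. Experts may be correlated and miscalibrated.

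For arbitrary fixed tasks with independent outcomes, noise decides whether such a mechanism exists. If all outcome probabilities lie in $[\nu,1-\nu]$ with $\nu>0$, polylogarithmically many tasks in $n$ suffice. If noiseless outcomes are allowed and $\varepsilon\le1/100$, no deterministic truthful mechanism is accurate, however many tasks it uses. Our bounds concern the number of tasks, not running time.

## 1 Introduction

Forecasting tournaments and machine learning contests collect predictions from many experts and reward one of them. The standard design gives the prize to the lowest squared error. An expert who wants to win must then manage the spread of her score relative to her rivals, and this gives her a reason to misreport.

Srinivasan et al. (2025) ask for three properties in a replacement. It should be *incentive compatible*. It should be *efficient*, finding a top expert from few tasks. It should also be *deterministic*, since organizers have been unwilling to award prizes by lottery. They show that a deterministic competition can be truthful if it scores against the unobserved ground truth and signals come from a symmetric location family. Their practical mechanism, WOMAC, estimates the ground truth from peers, and its incentives are left without proof.

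Can the three properties hold together when the designer sees only binary outcomes and knows nothing about the experts' beliefs? There is reason for doubt. Witkowski et al. (2023) proved that no deterministic mechanism is *strictly* truthful, and turned to lotteries for that reason. We show that an arbitrarily small relaxation of strictness is enough, while truth-telling remains exactly optimal.

> **Algorithm 1: PACT**
>
> **Fixed in advance:** a division of the tasks into blocks, and a set $T_j$ of blocks for each expert $j$. Any two of these sets overlap little.
>
> **Input:** reports $\mathbf W$ and outcomes $\vec y$.
>
> 1. On each block in $T_j$, grade expert $j$ by a binary search for her error. Each step is a pass/fail test on fresh tasks. A proxy takes the test for her, playing optimally for the beliefs she reported.
> 2. Say that $j$ *beats* $h$ if $j$'s worst grade is better than $h$'s worst grade on the blocks outside $T_j$. Ties go to the lower index.
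> 3. **Return** the expert who beats all others, or expert $n$ if there is none.

This paper makes three contributions. First, we prove that PACT is exactly truthful for all interior beliefs under which tasks are independent, and that any substantial misreport on an assigned test is strictly harmful (Theorem 1). Second, for IID tasks, we prove that PACT identifies an expert with an $\varepsilon$ lead at nearly the optimal rate. Without a lead, it finds a near-best expert from polylogarithmically many tasks (Theorem 2). Third, for arbitrary fixed tasks and small $\varepsilon$, we prove that outcome noise is necessary and sufficient for a deterministic, truthful and accurate competition to exist (Theorem 3).

We discuss related work next, and then give the model, the mechanism and the theorems. The last section describes the practical limitations. Proofs are in the appendix.

## 2 Background and Related Work

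**Standard Mechanism.** With truthful experts, choosing the lowest squared error finds an $\varepsilon$-optimal expert from $O(\log n/\varepsilon^2)$ tasks (Frongillo et al. 2021). This mechanism is not truthful (Lichtendahl and Winkler 2007). Monroe et al. (2025) show that the problem persists with arbitrarily many tasks, because a leader gains by hedging toward her rivals. Our impossibility result extends their hedging argument from the standard mechanism to all deterministic mechanisms.

**Alternatives.** The independent-event version of ELF (Witkowski et al. 2023) is strictly truthful under the same independence assumption that we use. It is randomized, and the number of tasks it needs grows as $\Theta(n\log n)$ (Frongillo et al. 2021). The FTRL mechanism of Frongillo et al. needs $O(\log n/\varepsilon^2)$ tasks, but is randomized and only approximately truthful.

Truthful equilibria of deterministic contests are known for symmetric location models (Ottaviani and Sørensen 2005; Srinivasan et al. 2025). Chen et al. (2019) derandomize Bayesian mechanisms for a given prior with independent, atomless types. In our setting the prior is unknown and forecasts are correlated.

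**PACT.** Several of our ingredients are classical:

- The proxy applies the revelation principle (Myerson 1979) to a single test.
- Comparing a loss with a variable bar is the idea of the binarized scoring rule (Hossain and Okui 2013), which draws the bar at random.
- Our bar is a fixed function of the outcomes, a sparse version of a zero-error disperser for bit-fixing sources (Gabizon and Shaltiel 2012).
- The sets $T_j$ form a design in the sense of Nisan and Wigderson (1994).

The main new steps are Lemmas 3 and 4. The first shows that an almost constant bar keeps the proxy close to the report, however extreme the report is. The second shows that a small overlap between the $T_j$ usually leaves one expert who beats all others.

## 3 Model

There are $n\ge2$ experts and $m$ tasks. Task $i$ has outcome $Y_i\in\{0,1\}$. Expert $j$ assigns probability $x_{ij}$ to $Y_i=1$ and reports $w_{ij}$.

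**Notation.** We write $\vec x_j$ and $\vec w_j$ for expert $j$'s forecasts and reports, and $\mathbf W_{-j}$ for her peers' reports. Norms are Euclidean, and $\ell(\vec w,\vec y)=\|\vec w-\vec y\|^2$. The product distribution on binary vectors with mean $\vec x$ is $P_{\vec x}$.

### 3.1 Assumptions

A *belief* of expert $j$ is a joint distribution of the outcomes and her peers' reports, with $\Pr(Y_i=1)=x_{ij}$.

**Assumption 1 (Belief Independence).** Under each expert $j$'s belief, the $m$ tuples $(Y_i,W_{i,-j})$ are independent.

**Assumption 2 (Interior Forecasts).** Forecasts and reports lie in $(0,1)$.

These two assumptions hold throughout. The third is a hypothesis only of Theorem 2 and Lemma 4.

**Assumption 3 (Tasks are IID).** The tuples $(X_{i1},\dots,X_{in},Y_i)$ are drawn independently from one unknown distribution.

Under Assumption 3, expert $j$'s *risk* is $\rho_j=\mathbb E(X_{ij}-Y_i)^2$. She is *$\varepsilon$-optimal* if $\rho_j\le\min_h\rho_h+\varepsilon$.

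## 4 Mechanism

### 4.1 Reports and Utility

A deterministic competition is a measurable map $\mathcal M:(0,1)^{m\times n}\times\{0,1\}^m\to\{1,\dots,n\}$. All reports are submitted before any outcome is seen. Each expert maximizes her probability of winning.

**Definition 1 (Truthfulness).** $\mathcal M$ is *truthful* if, for every expert $j$, every belief satisfying Assumptions 1–2, and every report $\vec w_j$,
$$\Pr\big(\mathcal M(\vec x_j,\mathbf W_{-j},\vec Y)=j\big)\ \ge\ \Pr\big(\mathcal M(\vec w_j,\mathbf W_{-j},\vec Y)=j\big).$$

Taking $\mathbf W_{-j}$ constant gives the dominant-strategy notion of Frongillo et al. (2021). Definition 1 also makes truthful reporting a Bayes-Nash equilibrium in every signal model with independent tasks and interior forecasts.

### 4.2 Competition Mechanism

PACT has parameters $\varepsilon,\delta,\gamma\in(0,1/2]$, where $\gamma$ bounds the overlap between assignments. Set
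$$\eta=\frac{\varepsilon}{20},\quad R=\Big\lceil\log_2\frac1\eta\Big\rceil,\quad L=\Big\lceil\frac{\log_2n}{\gamma}\Big\rceil,\quad M=\Big\lceil\frac{2e}{\gamma}\Big\rceil,\quad \beta=\frac{\delta}{12RL}.$$
Let $k\ge3$ be the least integer such that
$$24\,r\ln k\le\eta^2k,\qquad\text{where } r=\lceil\log_2(48k^2/\beta)\rceil. \tag{1}$$
A *test* consists of $k$ tasks, and a *block* consists of $R$ tests. There are $L(M+1)$ disjoint blocks, so $m=L(M+1)Rk$.

Two combinatorial objects are fixed and published in advance. An *$r$-subcube* of $\{0,1\}^k$ is obtained by fixing all but $r$ coordinates. A *layer* is the set of vectors with a given number of ones.

**Lemma 1 (Exceptional Vectors).** *There are a set $E\subseteq\{0,1\}^k$ and a map $U:E\to\{-1,0,\dots,k\}$ such that:*

1. *every $r$-subcube contains, for each $a\in\{-1,\dots,k\}$, a point of $E$ with $U=a$;*
2. *$E$ contains at most a $\beta$ fraction of each layer.*

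**Lemma 2 (Assignments).** *There are sets $T_1,\dots,T_n$ of $L$ blocks each such that $|T_j\cap T_h|\le\gamma L$ for $j\ne h$, and $T_n$ is disjoint from the others.*

**Tests.** For a level $t\in[0,1]$ and a vector $\vec z\in[0,1]^k$, define the passing set
$$A_t(\vec z)=\{\vec y\notin E:\ell(\vec z,\vec y)\le tk\}\ \cup\ \{\vec y\in E:\ell(\vec z,\vec y)\le U(\vec y)\}.$$
For each $t$ there are finitely many such sets. Fix an order on them and one representative $\vec z$ for each. The *proxy* $\pi_t(\vec w)$ of a report $\vec w\in(0,1)^k$ is the representative of the first set that maximizes $P_{\vec w}$. The report *passes at level $t$* if $\vec y\in A_t(\pi_t(\vec w))$.

**Grades.** On a block $b\in T_j$, start with the interval $[0,1]$. Run each of the $R$ tests in turn, using the midpoint of the current interval as the level. Keep the lower half if $j$ passes and the upper half if she fails. The final interval is $2^{-R}[G_{jb},G_{jb}+1]$ for an integer $G_{jb}$, which is her *grade*. Lower grades are better. Her reports outside $T_j$ are not used.

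**Definition 2 (PACT).** For $h\neq j$, define the lexicographically ordered *keys*
$$K_j=\Big(\max_{b\in T_j}G_{jb},\ j\Big),\qquad K_h^{\,j}=\Big(\max_{b\in T_h\setminus T_j}G_{hb},\ h\Big).$$
Expert $j$ *beats* $h$ if $K_j<K_h^{\,j}$. She is *clear* if she beats everyone else. PACT selects the clear expert if there is one, and expert $n$ otherwise.

Since $K_h^{\,j}\le K_h$, a clear expert has the smallest key. So at most one expert is clear.

## 5 Theoretical Results

### 5.1 Incentives

A proxy makes any single test truthful, because it does whatever gaming the expert would have done herself. The danger is that it games heavily, so that the test no longer measures the reported forecast. The exceptional vectors prevent this.

**Lemma 3 (Proxies Stay Close).** *Let $t\in[0,1]$, $\vec x\in(0,1)^k$ and $\vec z\in[0,1]^k$. If $\|\vec z-\vec x\|\ge\eta\sqrt k$, then*
$$P_{\vec x}(A_t(\vec z))<P_{\vec x}(A_t(\vec x)).$$
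*In particular, $\|\pi_t(\vec x)-\vec x\|<\eta\sqrt k$.*

Call expert $j$'s report *faithful* if, on every test in her blocks, its distance from her forecast is less than $2\eta\sqrt k$. This is a root-mean-square distance below $\varepsilon/10$.

**Theorem 1.** *Suppose Assumptions 1–2 hold. For all $n\ge2$ and $\varepsilon,\delta,\gamma\in(0,1/2]$, PACT is truthful. Moreover, any report that is not faithful has a strictly lower win probability than the truthful report.*

**Intuition for Theorem 1.** The standard mechanism gives an expert two reasons to misreport. She wants to do well on the outcomes where her rivals do badly, and she wants to tune the variance of her own score. PACT removes the first reason by measuring her rivals only on blocks that she is not assigned. The cutoff she must meet is then independent of her own results. The proxy removes the second, since the truthful report maximizes her chance of meeting every cutoff at once.

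Some indifference is unavoidable. Against fixed peers, an expert chooses among finitely many sets of winning outcomes, so distinct reports must sometimes tie (Witkowski et al. 2023, Theorem 1).

### 5.2 Efficiency

Let $\Lambda=\ln\big(\log_2(2n)/(\varepsilon\delta)\big)$. The notation $\tilde O$ hides only powers of $\Lambda$, which grows as $\log\log n$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\varepsilon,\delta\in(0,1/2]$.*

*(a) With $\gamma=1/2$, PACT uses*
$$m=O\big(\Lambda^3\log n/\varepsilon^2\big)$$
*tasks. Suppose some expert $j^*$ has $\rho_h\ge\rho_{j^*}+\varepsilon$ for all $h\ne j^*$. If all reports are faithful, and in particular if they are truthful, then $j^*$ wins with probability at least $1-\delta$.*

*(b) With $\gamma=\delta/\big(40(1+\ln(4/\delta))^2\ln n\big)$, PACT uses*
$$m=O\big(\Lambda^7\log^3n/(\varepsilon\delta)^2\big)$$
*tasks. Under truthful reporting, the winner is $\varepsilon$-optimal with probability at least $1-\delta$, for every task distribution.*

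*(c) Let $n\ge4$ and $\varepsilon\le1/4$. Any rule that finds $j^*$ with probability at least $3/4$ on every distribution as in (a) needs $m\ge\ln n/(64\varepsilon^2)$. This holds even if the rule is randomized and is given the true forecasts.*

**Intuition for Theorem 2.** Exceptional vectors are rare and proxies stay close, so grades estimate risks. The best expert therefore beats every expert who is worse by $\varepsilon$, which gives (a). For (b), the difficulty is that many near-best experts are compared on different sets of blocks, so there may be no clear expert. The next lemma bounds that probability, however the experts are correlated.

**Lemma 4 (A Clear Expert Usually Exists).** *Suppose Assumption 3 holds, reports are truthful, and $\gamma\ln n\le1/2$. For every $\lambda\ge1$,*
$$\Pr(\text{no expert is clear})\le e^{-\lambda}+10(\lambda+1)^2\gamma\ln n.$$

### 5.3 The Role of Outcome Noise

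We now drop Assumption 3 and use the fixed-task model of Frongillo et al. (2021). The forecasts and the ground truth $\vec\theta\in[0,1]^m$ are arbitrary, and $\vec Y\sim P_{\vec\theta}$. The risk is $\rho_j=\mathbb E\,\ell(\vec x_j,\vec Y)/m$, which equals $\|\vec x_j-\vec\theta\|^2/m$ up to a term common to all experts.

A mechanism is *$(\varepsilon,\delta)$-accurate at noise $\nu$* if, for all forecasts and all $\vec\theta\in[\nu,1-\nu]^m$, truthful reports yield an $\varepsilon$-optimal winner with probability at least $1-\delta$.

**Theorem 3.** *Let $n\ge2$ and $\varepsilon,\delta\in(0,1/2]$, with truthfulness as in Definition 1.*

*(a) Let $\nu\in(0,1/2]$. There is a threshold*
$$m_1=\nu^{-1}\log^2(1/\nu)\cdot\mathrm{poly}(\log n,1/\varepsilon,1/\delta)$$
*such that, for every $m\ge m_1$, some deterministic truthful mechanism is $(\varepsilon,\delta)$-accurate at noise $\nu$.*

*(b) Let $\varepsilon\le1/100$, $0\le\nu\le1/100$, $m\ge2$ and $m\nu<1/2$. Then no deterministic truthful mechanism is $(\varepsilon,\delta)$-accurate at noise $\nu$. For $\nu=0$ this covers every $m\ge2$.*

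**Intuition for Theorem 3.** Without noise, an accurate deterministic mechanism must pick a near-top scorer on every outcome vector, and any such rule rewards hedging. With noise, a small share of the outcomes can select a representative sample of the other tasks, on which we run PACT. For fixed $n$, $\delta$ and $\varepsilon\le 1/100$, the two parts determine the dependence on $\nu$ up to logarithmic factors.

An oracle does not help in part (b) at $\nu=0$, because the proof uses only cases where $\vec\theta=\vec y$. In the symmetric models of Srinivasan et al. (2025), removing noise restores truthfulness. Once truthfulness is required for all task-independent beliefs and accuracy for all fixed tasks, noise is what makes a deterministic mechanism possible.

## 6 PACT: From Theory to Practice

PACT shows that the three design goals are compatible, but it is not ready for deployment. We have not optimized the constants, and they are large. We know no way to compute the proxy in time polynomial in $1/\varepsilon$, although each proxy problem involves only $k=O(\Lambda^2/\varepsilon^2)$ tasks.

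The mechanism is also not anonymous. Experts are graded on different tasks, ties are broken by index, and one expert is the default winner. Finally, our guarantees are worst-case. PACT does not use the crowd to improve on the standard mechanism in favorable cases, as WOMAC aims to do. We leave open whether the proxy can be made efficient, and whether the dependence on $n$ and $\delta$ in Theorem 2(b) can be improved.

## Appendix A: Assumptions

1. **Belief Independence.** This is Definition 8 of Witkowski et al. (2023). It allows any dependence within a task. An expert may believe that her peers share her information, copy one another, or know the outcome. No common prior is needed.
2. **Interior Forecasts.** This gives every outcome vector positive subjective probability. Forecasts may be arbitrarily close to $0$ or $1$, and no bound depends on how close they are.
3. **Tasks are IID.** This makes grades on different blocks comparable. It requires neither calibration nor conditional independence of experts, and it plays no part in the incentive guarantee.

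## Appendix B: Proofs

### Proof of Lemma 1

Call a layer *large* if it has at least $12k/\beta$ points. Put each point of each large layer into $E$ independently with probability $\beta/2$, and give it an independent uniform label $U$.

By the Chernoff bound, a large layer of size $N$ violates property 2 with probability at most $e^{-\beta N/6}\le e^{-2k}$. The other layers do not meet $E$.

The layers that are not large contain at most $(k+1)12k/\beta\le24k^2/\beta\le2^{r-1}$ points in total. So each $r$-subcube has at least $2^{r-1}$ points in large layers. It misses a given label with probability at most
$$\exp\Big(-\frac{2^{r-1}\beta}{2(k+2)}\Big)\le\exp\Big(-\frac{12k^2}{k+2}\Big)\le e^{-4k}.$$
There are at most $3^k$ subcubes. The total failure probability is at most $(k+1)e^{-2k}+(k+2)3^ke^{-4k}<1$, so a valid pair $(E,U)$ exists. ∎

### Proof of Lemma 2

Let $g=\lceil\gamma L\rceil\ge\log_2n$. The fraction of words in $\{1,\dots,M\}^L$ that agree with a given word in at least $g$ positions is at most
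$$\binom Lg M^{-g}\le\Big(\frac{e}{\gamma M}\Big)^g\le2^{-g}\le\frac1n.$$
We can therefore greedily choose words $c_1,\dots,c_{n-1}$, any two of which agree in at most $g-1<\gamma L$ positions. Index the blocks by $\{1,\dots,L\}\times\{1,\dots,M+1\}$. Take $T_j=\{(l,c_j(l)):l\le L\}$ for $j<n$, and $T_n=\{(l,M+1):l\le L\}$. ∎

### Proof of Lemma 3

Let $\vec v=\vec z-\vec x$ and $d=\|\vec v\|^2$. By (1), $d\ge24r\ln k\ge24r$ and $r\le k$.

Put $u_i=\min(x_i,1-x_i)$. Let $I$ consist of $r$ coordinates with the largest $u_i$, and let $u=\min_{i\in I}u_i>0$. Partition the cube into the $r$-subcubes whose free coordinates are $I$. The quantity
$$Z=\sum_{i\notin I}v_i(y_i-x_i)$$
is constant on each of them. Call a subcube *good* if $Z\le d/4$, and let $p=P_{\vec x}(Z>d/4)$.

**Step 1: On a good subcube, $\vec x$ does strictly better than $\vec z$.** For each $\vec y$ in a good subcube $Q$,
$$\ell(\vec z,\vec y)-\ell(\vec x,\vec y)=d-2\langle\vec v,\vec y-\vec x\rangle\ge d/2-2r\ge r+1. \tag{2}$$
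Hence $A_t(\vec z)\cap Q\subseteq A_t(\vec x)$.

Let $a=\lceil\max_{\vec y\in Q}\ell(\vec x,\vec y)\rceil\in\{0,\dots,k\}$. The loss $\ell(\vec x,\cdot)$ varies by at most $r$ on $Q$, so it exceeds $a-1-r$ throughout $Q$. With (2), this gives $\ell(\vec x,\vec y)\le a<\ell(\vec z,\vec y)$ for all $\vec y\in Q$.

By Lemma 1, $Q$ contains an exceptional vector with label $a$. That vector lies in $A_t(\vec x)\setminus A_t(\vec z)$, and its conditional probability given $Q$ is at least $u^r$. Summing over subcubes,
$$P_{\vec x}(A_t(\vec x))-P_{\vec x}(A_t(\vec z))\ge u^r(1-p)-p.$$
The right side is positive if $p<u^r/2$, which we prove in two cases.

**Step 2: The case $u\ge k^{-2}$.** The terms of $Z$ are independent and centered, with ranges of length $|v_i|$. Hoeffding's inequality gives
$$p\le e^{-2(d/4)^2/d}=e^{-d/8}\le k^{-3r}\le u^r/3.$$

**Step 3: The case $u<k^{-2}$.** Let $S$ count the coordinates $i\notin I$ at which $y_i$ takes its less likely value. Each does so with probability $u_i\le u$. At the other coordinates outside $I$ we have $|y_i-x_i|=u_i\le u$. So $Z\le S+ku<S+1$.

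Since $d/4\ge6r$, the event $Z>d/4$ forces $S\ge6r$. Using $ku<\sqrt u$ and $u<1/9$,
$$p\le(ku)^{6r}\le u^{3r}<u^r/2.$$

This proves the inequality. The last claim follows because $\pi_t(\vec x)$ maximizes $P_{\vec x}(A_t(\cdot))$. ∎

### Proof of Theorem 1

Fix expert $j$ and her belief. Let $\Omega$ denote the outcomes and peer reports on all blocks outside $T_j$.

**Step 1: Winning means meeting an independent cutoff.** We claim there is an integer $c(\Omega)$, unaffected by $j$'s report, such that $j$ wins exactly when $\max_{b\in T_j}G_{jb}\le c(\Omega)$.

If $j<n$, she wins exactly when $K_j<\min_{h\ne j}K_h^{\,j}$, and $\Omega$ determines the right side.

If $j=n$, she wins exactly when no $h<n$ is clear. Since $T_n$ is disjoint from the other assignments, $\Omega$ determines the keys of the other experts and all comparisons among them. Lowering $K_n$ can only stop them from beating her. This proves the claim.

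By Assumption 1, the outcomes on $T_j$ are independent of each other and of $\Omega$. Therefore
$$\Pr(j\text{ wins}\mid\Omega)=\prod_{b\in T_j}\Pr(G_{jb}\le c)\quad\text{evaluated at }c=c(\Omega). \tag{3}$$

**Step 2: The truth maximizes each factor.** Fix a block and a cutoff $c$. For an interval $J$ of the binary search, let $\phi_w(J)$ be the probability of ending with a grade at most $c$, starting from $J$, under the report $\vec w_j$. Let $\phi_x(J)$ be the same under the truthful report. We show $\phi_w\le\phi_x$ by backward induction. The two are equal on final intervals.

Let $J$ have midpoint $t$, lower half $J^-$ and upper half $J^+$. Let $\vec w$ and $\vec x$ be the report and forecast on the test run at $J$. By the definition of the proxy,
$$p_w:=P_{\vec x}(A_t(\pi_t(\vec w)))\le P_{\vec x}(A_t(\pi_t(\vec x)))=:p_x.$$
Every grade reachable from $J^-$ is smaller than every grade reachable from $J^+$, so $\phi_x(J^-)\ge\phi_x(J^+)$. The tests are independent, and hence
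$$\phi_w(J)=p_w\phi_w(J^-)+(1-p_w)\phi_w(J^+)\le p_w\phi_x(J^-)+(1-p_w)\phi_x(J^+)\le\phi_x(J).$$
By (3), the truthful report is optimal for every value of $\Omega$.

**Step 3: The cutoff is $0$ with positive probability.** Choose $\vec y^{\,+},\vec y^{\,-}\in E$ with labels $k$ and $-1$. Every report passes on $\vec y^{\,+}$ and fails on $\vec y^{\,-}$. So the block outcome $(\vec y^{\,+},\dots,\vec y^{\,+})$ gives every report grade $0$, and $(\vec y^{\,+},\dots,\vec y^{\,+},\vec y^{\,-})$ gives every report grade $1$. By Assumptions 1–2, each of these patterns occurs on all blocks outside $T_j$ with positive probability.

- If $j=1$, use the first pattern. She is clear exactly when all her grades are $0$.
- If $1<j<n$, use the second. She beats expert $1$ exactly when all her grades are $0$, and in that case she is clear.
- If $j=n$, use the second. She is clear if all her grades are $0$, and otherwise expert $1$ is clear.

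In each case $c(\Omega)=0$.

**Step 4: Strictness.** When $c(\Omega)=0$, the probability (3) is a product over all of $j$'s tests. The factor for the $s$-th test of a block is the probability of passing it at level $2^{-s}$. Under truthful reporting each factor is maximal, and it is positive because of $\vec y^{\,+}$.

Suppose $\|\vec w-\vec x\|\ge2\eta\sqrt k$ on some test, whose level in this product is $t$. Lemma 3 applied to $\vec w$ gives $\|\pi_t(\vec w)-\vec w\|<\eta\sqrt k$, so $\|\pi_t(\vec w)-\vec x\|>\eta\sqrt k$. Lemma 3 applied to $\vec x$ then gives
$$P_{\vec x}(A_t(\pi_t(\vec w)))<P_{\vec x}(A_t(\vec x))\le P_{\vec x}(A_t(\pi_t(\vec x))).$$
The report is thus strictly worse on an event of positive probability. By Step 2 it is never better. ∎

### Proof of Lemma 4

The blocks are IID. Under truthful reporting, $G_{jb}$ is a function of the data on block $b$, and the function depends only on $j$.

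**Step 1: Choose a threshold.** For a possible key $\tau\in\{0,\dots,2^R-1\}\times\{1,\dots,n\}$, put $a_j=\Pr(K_j\le\tau)$ and $\mu=\sum_ja_j$. At the first key, $\mu\le1$. Moving to the next key changes only one $a_j$, so $\mu$ rises by at most $1$.

Let $\tau$ be the first key with $\mu\ge\lambda$. If there is none, let $\tau$ be the last key, for which every $a_j=1$. In both cases
$$1\le\mu\le\lambda+1,\qquad\prod_j(1-a_j)\le e^{-\lambda}.$$

Expert $h$'s grades are IID, and $|T_h\setminus T_j|\ge(1-\gamma)L$. Hence
$$\Pr(K_h^{\,j}\le\tau)\le\bar a_h:=a_h^{1-\gamma}.$$
Set $\kappa=n^\gamma-1$. By concavity and $\mu\ge1$,
$$\sum_h\bar a_h\le n^\gamma\mu^{1-\gamma}\le(1+\kappa)\mu,\qquad\sum_h(\bar a_h-a_h)\le\kappa\mu. \tag{4}$$

**Step 2: Some key is likely to be at most $\tau$.** Let $C_j$ be the event that $K_h>\tau$ for all $h\le j$, with $C_0$ the sure event. Let $C_j'$ be the event that $K_h^{\,j}>\tau$ for all $h<j$. Then $C_j'\subseteq C_{j-1}$, and by (4),
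$$\Pr(C_{j-1}\setminus C_j')\le\sum_{h<j}\Pr(K_h^{\,j}\le\tau<K_h)\le\kappa\mu.$$
The event $C_j'$ depends only on blocks outside $T_j$, so it is independent of $K_j$. Therefore
$$\Pr(C_j)\le\Pr(C_{j-1})-a_j\Pr(C_j')\le(1-a_j)\Pr(C_{j-1})+a_j\kappa\mu.$$
Iterating gives $\Pr(C_n)\le e^{-\lambda}+\kappa\mu^2$.

**Step 3: The expert with the smallest key is likely to be clear.** Suppose $j$ has the smallest key, $K_j\le\tau$, and $j$ fails to beat $h$. Then $K_h^{\,j}<K_j<K_h$, so both of the following events occur:
$$F_1=\{K_j^{\,h}\le\tau\},\qquad F_2=\{K_h^{\,j}\le\tau,\ K_h^{\,j}<K_h\}.$$
They depend on the disjoint sets of blocks $T_j\setminus T_h$ and $T_h$, so they are independent. We have $\Pr(F_1)\le\bar a_j$.

The part of $F_2$ on which $K_h>\tau$ has probability at most $\bar a_h-a_h$. Given $K_h\le\tau$, expert $h$'s grades are exchangeable, so a uniformly chosen worst block is uniform on $T_h$. The inequality $K_h^{\,j}<K_h$ requires every worst block to lie in $T_h\cap T_j$, so it has conditional probability at most $\gamma$. Thus
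$$\Pr(F_2)\le\bar a_h-a_h+\gamma a_h.$$
By (4), the sum of $\Pr(F_1)\Pr(F_2)$ over ordered pairs $(j,h)$ is at most $(1+\kappa)(\kappa+\gamma)\mu^2$.

**Step 4: Combine.** Write $\xi=\gamma\ln n\le1/2$. Then $\kappa\le2\xi\le1$ and $\gamma\le2\xi$. The probability that no expert is clear is at most
$$e^{-\lambda}+\mu^2\big(\kappa+(1+\kappa)(\kappa+\gamma)\big)\le e^{-\lambda}+10(\lambda+1)^2\xi.\qquad∎$$

### Proof of Theorem 2

**Step 1: Most blocks are typical.** Call a test *typical for $j$* if its outcome vector is outside $E$ and her forecast $\vec x$ on it satisfies $|\ell(\vec x,\vec y)/k-\rho_j|\le\eta$. This does not depend on the reports.

The outcome vector is uniform given its layer, so it lies in $E$ with probability at most $\beta$. By Hoeffding's inequality and (1), the second condition fails with probability at most $2e^{-2k\eta^2}\le2e^{-48r}\le\beta$.

Call a block typical for $j$ if all its tests are. Blocks fail to be typical for $j$ independently, each with probability at most $\alpha=2R\beta=\delta/(6L)$.

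**Step 2: Typical blocks give accurate grades.** For a faithful report, Lemma 3 puts the proxy $\vec z$ within $3\eta\sqrt k$ of the forecast $\vec x$. Hence
$$|\ell(\vec z,\vec y)-\ell(\vec x,\vec y)|\le2\sqrt k\,\|\vec z-\vec x\|\le6\eta k.$$
On a typical test at level $t$, a pass therefore implies $\rho_j\le t+7\eta$, and a fail implies $\rho_j\ge t-7\eta$.

The upper endpoint of the final interval is $1$ or a passed level. Its lower endpoint is $0$ or a failed level. Its length is at most $\eta$. So on a typical block,
$$|2^{-R}G_{jb}-\rho_j|\le8\eta<\varepsilon/2. \tag{5}$$

**Step 3: The best expert beats every bad expert.** Let $j^*$ minimize the risk, and call $h$ *bad* if $\rho_h\ge\rho_{j^*}+\varepsilon$. All blocks of $T_{j^*}$ are typical for $j^*$, except with probability at most $L\alpha$.

Each $h\ne j^*$ has at least $(1-\gamma)L\ge\gamma L\ge\log_2n$ blocks outside $T_{j^*}$. The probability that some such $h$ has no typical block among them is at most
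$$n\alpha^{\log_2n}=(2\alpha)^{\log_2n}\le2\alpha.$$
By (5), $j^*$ beats every bad expert, except with probability at most $(L+2)\alpha\le\delta/2$.

**Step 4: Accuracy in (a) and (b).** In (a), every other expert is bad, so on the event of Step 3 the expert $j^*$ is clear and wins.

In (b), Lemma 4 with $\lambda=\ln(4/\delta)$ shows that a clear expert exists, except with probability at most $\delta/4+\delta/4$. A clear expert has the smallest key. On the event of Step 3, every bad expert has a larger key than $j^*$. So the winner is $\varepsilon$-optimal with probability at least $1-\delta$.

**Step 5: The number of tasks.** For both choices of $\gamma$ we have $R=O(\Lambda)$ and $\ln(1/\beta)=O(\Lambda)$. Condition (1) then gives $k=O(\Lambda^2/\varepsilon^2)$. Since $L(M+1)=O(\gamma^{-2}\log n)$,
$$m=O\big(\gamma^{-2}\Lambda^3\log n/\varepsilon^2\big).$$
In (a), $\gamma^{-1}=2$. In (b), $\gamma^{-1}=O(\Lambda^2\log n/\delta)$. This gives the stated bounds.

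**Step 6: The lower bound (c).** This is a standard Fano argument. Let $Y_i$ be a fair coin, and let each forecast be $1/4$ or $3/4$. Independently of everything else, each expert's forecast is the value nearer $Y_i$ with probability $1/2$. The exception is one uniformly chosen expert $j^*$, for whom this probability is $1/2+2\varepsilon$. Her lead is $2\varepsilon(9/16-1/16)=\varepsilon$.

Compare this with the distribution that has no special expert. The Kullback–Leibler divergence per task is at most the $\chi^2$ divergence, which is $16\varepsilon^2$. So the data carry at most $16m\varepsilon^2$ nats of information about $j^*$. Fano's inequality gives $\frac34\ln n\le16m\varepsilon^2+\ln2$. For $n\ge4$ this implies $m\ge\ln n/(64\varepsilon^2)$. ∎

### Proof of Theorem 3(a)

**Step 1: Construction.** Let $m_0$ be the number of tasks that PACT uses in Theorem 2(b) with parameters $(\varepsilon/2,\delta/3)$. Set
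$$q=\lceil\log_2(6mm_0/\delta)\rceil,\qquad g=\lceil\nu^{-1}\ln(6qm_0/\delta)\rceil,\qquad s=m_0qg.$$
We require $m\ge3m_0^2/\delta$ and $s\le\varepsilon m/4$. Given the first condition, $s=O(m_0\nu^{-1}\log^2(m/\delta))$. So both hold for all $m\ge m_1$, for some $m_1$ of the stated form.

Split the first $s$ outcomes into $m_0q$ groups of size $g$, and take the parity of each group. Read these bits as $m_0$ integers of $q$ bits each. Reduce the integers modulo $m-s$ to obtain a list of $m_0$ tasks among the last $m-s$. If the list has a repetition, select expert $n$. Otherwise run PACT on the listed tasks, in order. The winner is a deterministic function of the reports and outcomes.

**Step 2: Truthfulness.** The list does not depend on any report. Under Assumption 1, conditioning on the first $s$ outcomes leaves the belief about the other tasks unchanged. Given those outcomes, the mechanism is either constant or a copy of PACT. It is therefore truthful by Theorem 1.

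**Step 3: Accuracy.** The parities are independent, and each is within total variation distance $\frac12(1-2\nu)^g\le e^{-2\nu g}$ of a fair bit. A uniform $q$-bit integer modulo $m-s$ is within $m2^{-q}$ of uniform. So the list is within
$$m_0qe^{-2\nu g}+m_0m2^{-q}\le\delta/3$$
of an IID uniform list. It is also independent of the remaining outcomes.

An IID uniform list has a repetition with probability at most $m_0^2/(2(m-s))\le\delta/3$. Consider the task distribution that picks a uniform index $i>s$ and returns its forecasts with a fresh $\mathrm{Bernoulli}(\theta_i)$ outcome. The tasks on a uniform list can be coupled with an IID sample from this distribution, so that the two agree whenever there is no repetition.

By Theorem 2(b), the winner is $\varepsilon/2$-optimal for this distribution, except with total probability at most $\delta$. Each expert's risk under it differs from $\rho_j$ by at most $s/m\le\varepsilon/4$. So the winner is $\varepsilon$-optimal. ∎

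### Proof of Theorem 3(b)

Suppose such a mechanism exists.

**Step 1: The winner always has a near-best realized score.** Fix any reports and any $\vec y$, and regard the reports as the true forecasts. Set $\theta_i=1-\nu$ where $y_i=1$ and $\theta_i=\nu$ elsewhere. Then
$$P_{\vec\theta}(\vec y)\ge1-m\nu>1/2\ge\delta.$$
The mechanism is deterministic and accurate, so its winner at $\vec y$ must be $\varepsilon$-optimal for $\vec\theta$. Each risk is within $\nu$ of the mean loss at $\vec y$. Hence the winner's mean loss at $\vec y$ is within $\varepsilon+2\nu\le0.03$ of the smallest.

**Step 2: Hedging is profitable.** Let all experts other than expert $1$ report $0.1$ on every task. Let $f$ be the fraction of ones in $\vec y$. If expert $1$ reports the constant $a$, her mean loss minus theirs is
$$(a-0.1)(a+0.1-2f).$$
For $a=0.99$, this exceeds $0.03$ whenever $f\le1/2$, so she can win only if $f>1/2$. For $a=0.3$, it is below $-0.03$ whenever $f\ge1/3$, so she wins on all such outcomes.

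Now let her true forecast be $0.99$ on every task. The report $0.3$ wins wherever the truth wins. It also wins when $f=\lfloor m/2\rfloor/m\in[1/3,1/2]$, where the truth loses. She assigns this event positive probability, so the misreport is strictly better. This contradicts truthfulness. ∎
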